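\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\scpr}[2]{\langle #1\,|\,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{propty}{Property}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{(\Alph{asm})}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}
\title{A short proof of polynomial convergence for iterated random operators in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Ghosh, Lu and Nowicki on the mean square rate $n^{-\beta}$ of noiseless stochastic gradient descent in a Hilbert space. One telescoping sum replaces both the interpolation inequality and the nonlinear recursion of the earlier proofs. The original argument uses a second condition on the step size, which its statement omits. We remove this condition for $\beta\le1$ by a short convexity argument, and we show that it cannot be dropped for any $\beta>1$.
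\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\bbH$ be a real Hilbert space and let $\gamma>0$. Each vector $x\in\bbH$ determines two operators,
\[
\cS_x\theta=\scpr{\theta}{x}\,x,\qquad \cT_x\theta=\theta-\gamma\,\cS_x\theta .
\]
In linear regression without noise, a step of stochastic gradient descent (SGD) with step size $\gamma$ and sample $x$ changes the error $\theta$ into $\cT_x\theta$. The question is how fast the error decays when the samples are independent and identically distributed.

Berthier, Bach and Gaillard~\cite{BBG} proved that the mean square error decays polynomially. The main theorem of Ghosh, Lu and Nowicki~\cite[Theorem~3]{GLN} asserts the rate $n^{-\beta}$ under a weaker moment assumption. Both proofs estimate one step in a scale of norms, interpolate between three of the norms by H\"older's inequality, and solve the resulting nonlinear recursion.

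We keep only the one-step estimate. Multiplied by $n^{\beta+1}$ it telescopes, and this already gives all that the argument of~\cite{GLN} gives, with an explicit constant. The statement in~\cite{GLN} also admits some step sizes which that argument does not reach. For these we prove the statement when $\beta\le1$ (Theorem~\ref{thm:upper}) and refute it when $\beta>1$ (Theorem~\ref{thm:counter}).

Section~\ref{sec:results} states the theorems and relates them to earlier work. The one-step estimate is in Section~\ref{sec:properties}, and Section~\ref{sec:bounds} completes the proof of the upper bound. Sections~\ref{sec:counter} and~\ref{sec:technical} concern only the counterexamples.

\section{Main results}\label{sec:results}

Let $x(0),x(1),\dots$ be independent copies of a random vector $x\in\bbH$, and put
\[
\theta(0)=\theta,\qquad \theta(n+1)=\cT_{x(n)}\theta(n).
\]
We work in the setting of~\cite{GLN}: the average $\cS=\ex[\cS_x]$ is bounded and has an orthonormal basis of eigenvectors with eigenvalues $\lambda_i>0$. With coordinates taken in this basis, define for real $b$
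\[
\scpr{v}{w}_b=\sum_i\lambda_i^{-b}v_iw_i,\qquad
\|w\|_b^2=\scpr{w}{w}_b\in[0,\infty],\qquad
\phi_n(b)=\ex\|\theta(n)\|_b^2 .
\]
The regularity of the initial state is $\alpha(\theta)=\sup\{b:\|\theta\|_b<\infty\}$. The moment assumption of~\cite{GLN} reads as follows.

\begin{asm}\label{asm:main}
For some $\alpha>0$ and each $0\le b<\alpha$ there is a constant $C_b$ such that
\begin{equation}\label{eq:moment}
\ex\|\cS_xw\|_b^2=\ex\big[\scpr{w}{x}^2\|x\|_b^2\big]\le C_b\|w\|_{b-1}^2
\qquad\text{for all }w\in\bbH .
\end{equation}
\end{asm}

We write $\delta_b=2-\gamma C_b$, so that $\gamma<2/C_b$ means $\delta_b>0$.

\begin{thm}[Upper bound for the second moment]\label{thm:upper}
Assume~\ref{asm:main}. Let $0\le\beta<\alpha$ and $\gamma<2/C_\beta$, and let $\|\theta\|_\beta<\infty$, as is the case when $\beta<\alpha(\theta)$. If $\beta>1$, assume also $\gamma<2/C_0$. Then
\[
\ex\|\theta(n)\|^2\le K\,n^{-\beta}\,\|\theta\|_\beta^2\qquad\text{for all }n\ge1 .
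\]
One may take $K=\big(\beta/(\gamma\delta_0)\big)^\beta$ whenever $\beta>0$ and $\gamma<2/C_0$, and $K=1+4/(\gamma\delta_\beta^3)$ whenever $\beta\le1$.
\end{thm}

Theorem~3 of~\cite{GLN} claims this rate for $\beta<\alpha(\theta)$ and $\gamma<2/C_\beta$; the restriction $\beta<\alpha$ is implicit there, since $C_\beta$ must exist. Our only additional hypothesis is thus $\gamma<2/C_0$ when $\beta>1$. Without it the claim is false.

\begin{thm}[Failure of the rate for large steps]\label{thm:counter}
For every $\beta>1$ there are a bounded random vector $x$ in a separable Hilbert space, satisfying~\eqref{eq:moment} for every real $b$, a step size $\gamma<2/C_\beta$, and an initial state with $\alpha(\theta)>\beta$, such that $n^\beta\,\ex\|\theta(n)\|^2$ is unbounded.
\end{thm}

Theorem~\ref{thm:upper} is the case $\kappa=0$ of Propositions~\ref{prop:telescope} and~\ref{prop:convex} in Section~\ref{sec:bounds}, which are independent of each other. Theorem~\ref{thm:counter} is proved in Section~\ref{sec:counter}.

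If $C_0\le C_\beta$, as in~\cite[Example~2]{GLN}, then $\gamma<2/C_0$ is automatic and Proposition~\ref{prop:telescope} alone gives the rate. The proof in~\cite[Proposition~4]{GLN} tacitly uses $\gamma<2/C_0$ for every $\beta$, because its recursion asserts that $\phi_n(0)$ decreases. This does not follow from $\gamma<2/C_\beta$, even when $\beta<1$.

\begin{exm}\label{ex:plane}
Let $0<\beta<1$ and $\bbH=\mathbb{R}^2$. Take $x=(1,0)$ with probability $1/4$, $x=(3,\pm\varepsilon)$ with probability $1/648$ for each sign, and $x=0$ otherwise. For small $\varepsilon>0$ one may take $C_\beta=2$. Yet $\gamma=1/2$ and $\theta=(0,1)$ give $\phi_1(0)>\phi_0(0)$. (See Section~\ref{sec:technical}.)
\end{exm}

\begin{rem}[Earlier work]
The norms and the one-step estimate for $\phi_n$ come from~\cite{BBG,GLN}. The polynomial time weight in Proposition~\ref{prop:telescope} is borrowed from Schonbek's Fourier splitting method for dissipative equations~\cite{Sch}.

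Proposition~\ref{prop:convex} adapts an idea of Derezi\'nski and Dong~\cite{DD}, who compare a random product with the products that omit one factor. With the help of a Cauchy estimate, they obtain $\phi_n(-1)=O(1/n)$ for products of positive contractions. Schliserman and Koren~\cite[Theorem~2]{SK} also use trajectories with deleted steps. For $\|x\|^2\le M$ and all $\gamma<2/M$ they obtain the case $\beta=0$, $\kappa=-1$ of Proposition~\ref{prop:convex}, with the same cubic dependence on $2-\gamma M$. These two theorems concern symmetric contractions, whereas in the norm $\|\cdot\|_\beta$ the operator $\cT_x$ need be neither symmetric nor contractive. Our argument needs only convexity and the averaged bound~\eqref{eq:moment}. No result of these papers is used below.
\end{rem}

\section{Properties of the operators}\label{sec:properties}

Since the eigenvalues are bounded, $\|w\|_a^2\le\|\cS\|^{b-a}\|w\|_b^2$ for $a\le b$. Assumption~\ref{asm:main} enters only through the following expansion of a square.

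\begin{propty}[One step]\label{propty:step}
Assume~\ref{asm:main} and let $0\le b<\alpha$. If $\|v\|_b$ and $\|w\|_b$ are finite, then
\begin{equation}\label{eq:step}
\ex\|v-\gamma\cS_xw\|_b^2\le\|v\|_b^2-2\gamma\scpr{v}{w}_{b-1}+\gamma^2C_b\|w\|_{b-1}^2 .
\end{equation}
\end{propty}

Indeed, \eqref{eq:moment} bounds the quadratic term. It also shows that $\|\cS_xw\|_b$ is integrable, so that $\ex\scpr{v}{\cS_xw}_b=\scpr{v}{\cS w}_b=\scpr{v}{w}_{b-1}$.

Now let $\|\theta\|_b<\infty$ and $\delta_b>0$. As $x(n)$ is independent of the earlier samples, we may take $v=w=\theta(n)$. We get
\begin{equation}\label{eq:decrease}
\phi_{n+1}(b)\le\phi_n(b)-\gamma\delta_b\,\phi_n(b-1),
\end{equation}
all terms being finite by induction. Summation gives
\begin{equation}\label{eq:energy}
\phi_n(b)\le\|\theta\|_b^2,\qquad
\sum_{k\ge0}\phi_k(b-1)\le\frac{\|\theta\|_b^2}{\gamma\delta_b}.
\end{equation}

\section{Bounds on convergence}\label{sec:bounds}

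Throughout this section we assume~\ref{asm:main}, $0\le\beta<\alpha$, $\gamma<2/C_\beta$ and $\|\theta\|_\beta<\infty$.

\begin{prop}[Upper bound by telescoping]\label{prop:telescope}
Let $0\le\kappa<\beta$ and $\tau=\beta-\kappa$. If $\gamma<2/C_\kappa$, then for all $n\ge1$
\[
\phi_n(\kappa)\le\Big(\frac{\tau}{\gamma\delta_\kappa\,n}\Big)^{\tau}\|\theta\|_\beta^2 .
\]
\end{prop}

\begin{proof}
For $k\ge1$ and $s>0$ we have
\[
k^{\tau+1}(1-s)-(k-1)^{\tau+1}\le k^\tau(\tau+1-ks)\le(\tau/s)^\tau ,
\]
by the mean value theorem and because $t^\tau(\tau+1-t)$, where $t=ks$, is largest at $t=\tau$. Put $c=\gamma\delta_\kappa$. Using~\eqref{eq:decrease}, and then this inequality with $s=c\lambda_i$, we get
\[
k^{\tau+1}\phi_k(\kappa)
\le\sum_i k^{\tau+1}(1-c\lambda_i)\,\lambda_i^{-\kappa}\,\ex\big[\theta_i(k-1)^2\big]
\le(k-1)^{\tau+1}\phi_{k-1}(\kappa)+(\tau/c)^\tau\phi_{k-1}(\beta).
\]
Since $\phi_{k-1}(\beta)\le\|\theta\|_\beta^2$ by~\eqref{eq:energy}, summing over $k=1,\dots,n$ gives $n^{\tau+1}\phi_n(\kappa)\le n\,(\tau/c)^\tau\|\theta\|_\beta^2$.
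\end{proof}

The next proposition reaches the step sizes not covered by the argument of~\cite{GLN}. Convexity takes the place of the missing monotonicity.

\begin{prop}[Upper bound by convexity]\label{prop:convex}
If $\tau=\beta-\kappa\in[0,1]$, then for all $n\ge1$
\[
\phi_n(\kappa)\le\Big(1+\frac{4}{\gamma\delta_\beta^3}\Big)\,n^{-\tau}\,\|\theta\|_\beta^2 .
\]
\end{prop}

\begin{proof}
For $0\le j<n$, let $\theta^j(n)$ be obtained from $\theta(n)=\cT_{x(n-1)}\cdots\cT_{x(0)}\theta$ by omitting the factor $\cT_{x(j)}$. It has the law of $\theta(n-1)$. Put
\[
v(n)=\sum_{j<n}\big(\theta(n)-\theta^j(n)\big),\qquad
w(n)=\theta(n)+v(n),\qquad
W_n=\sum_{k=0}^n\ex\|w(k)\|_{\beta-1}^2 .
\]
By~\eqref{eq:energy} these vectors have finite second moments in $\|\cdot\|_\beta$, so $W_n<\infty$.

The vector $\theta(n)$ is the mean of the $n+1$ vectors $\theta^0(n),\dots,\theta^{n-1}(n),w(n)$. By convexity, and then by induction from $w(0)=\theta$,
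\[
(n+1)\,\phi_n(\beta-1)\le n\,\phi_{n-1}(\beta-1)+\ex\|w(n)\|_{\beta-1}^2\le W_n .
\]
To bound $W_n$, note that $v(0)=0$ and
\[
v(k+1)=\cT_{x(k)}v(k)+\theta(k+1)-\theta(k)=v(k)-\gamma\,\cS_{x(k)}w(k),
\]
where the pair $(v(k),w(k))$ is independent of $x(k)$. Apply~\eqref{eq:step} with $b=\beta$, write $v(k)=w(k)-\theta(k)$ in the cross term, and sum over $k=0,\dots,n$:
\[
0\le\ex\|v(n+1)\|_\beta^2\le-\gamma\delta_\beta W_n+2\gamma\sum_{k=0}^n\ex\scpr{\theta(k)}{w(k)}_{\beta-1}.
\]
The Cauchy--Schwarz inequality and~\eqref{eq:energy} now give
\[
W_n\le\frac{4}{\delta_\beta^2}\sum_{k=0}^n\phi_k(\beta-1)\le\frac{4\|\theta\|_\beta^2}{\gamma\delta_\beta^3}.
\]
Finally $(n\lambda_i)^\tau\le1+n\lambda_i$, so $n^\tau\phi_n(\kappa)\le\phi_n(\beta)+n\,\phi_n(\beta-1)\le\|\theta\|_\beta^2+W_n$.
\end{proof}

Taking $\kappa=0$ in the two propositions proves Theorem~\ref{thm:upper}.

\section{Failure of the rate for large steps}\label{sec:counter}

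We construct chains of eigenspaces along which the samples carry the error from small eigenvalues to larger ones. Fix $\beta>1$. Choose an integer $r$ with $r^{\beta-1}\ge16$, put $R=r^\beta$, and choose an integer $d\ge(2^\beta+1)R^2$. Let
\[
\bbH=\bigoplus_{L\ge1}\bigoplus_{\ell=0}^{L}\bbH_{L,\ell},\qquad
\dim\bbH_{L,\ell}=d^\ell,\qquad
N_L=(4rd)^L,\qquad
\mu_{L,\ell}=r^\ell/N_L .
\]
Let the vectors $\xi_{L,\ell}$ be independent and uniform on the unit spheres of the spaces $\bbH_{L,\ell}$, and put $\xi_{L,L+1}=0$. Independently of them, select the \emph{type} $(L,\ell)$ with probability $d^\ell\mu_{L,\ell}$ and set
\[
x=\xi_{L,\ell}+\sqrt R\,\xi_{L,\ell+1}.
\]
These probabilities add up to at most $\sum_{L\ge1}2\cdot4^{-L}<1$. With the remaining probability set $x=0$.

\begin{lemma}[Moments of the chains]\label{lem:chains}
On $\bbH_{L,\ell}$ the operator $\cS$ is multiplication by a number $\lambda_{L,\ell}$ with $0<\lambda_{L,\ell}\le2\mu_{L,\ell}<1/2$, and $\lambda_{L,0}=1/N_L$. Inequality~\eqref{eq:moment} holds for every real $b$, and one may take $C_\beta=3$. (The proof is in Section~\ref{sec:technical}.)
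\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Take $\gamma=1/2<2/C_\beta$. Let $\theta$ have a component of squared norm $(2/3)^LN_L^{-\beta}$ in each $\bbH_{L,0}$, and no other components. Then $\|\theta\|_b^2=\sum_L(2/3)^L(4rd)^{L(b-\beta)}$ is finite for some $b>\beta$, so $\alpha(\theta)>\beta$.

Fix $L$ and drop it from the double indices. Let $\Pi_\ell$ be the orthogonal projection onto $\bbH_{L,\ell}$, and let $m_\ell(n)=\ex\|\Pi_\ell\theta(n)\|^2$. Expanding the square gives
\[
m_\ell(n+1)=(1-\lambda_\ell)\,m_\ell(n)+\tfrac14\,\ex\big[\scpr{\theta(n)}{x(n)}^2\,\|\Pi_\ell x(n)\|^2\big].
\]
For $\ell\ge1$, the samples of type $(L,\ell-1)$ contribute at least $\frac14R\mu_{\ell-1}m_{\ell-1}(n)$ to the last term, and $\frac14R\mu_{\ell-1}\ge4\mu_\ell\ge2\lambda_\ell$. Therefore
\begin{equation}\label{eq:chain}
m_0(n)\ge(1-1/N_L)^n\,m_0(0),\qquad
m_\ell(n+1)\ge(1-\lambda_\ell)\,m_\ell(n)+2\lambda_\ell\,m_{\ell-1}(n)\quad(1\le\ell\le L).
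\end{equation}
Suppose that $\ex\|\theta(n)\|^2=O(n^{-\beta})$. Since $\beta>1$, the tails $\sigma_\ell=\sum_{n\ge N_L}m_\ell(n)$ are then at most $AN_L^{1-\beta}$, with $A$ independent of $L$ and $\ell$. Summing~\eqref{eq:chain} over $n\ge N_L$ yields $\sigma_0\ge\frac14N_L\,m_0(0)$ and $\sigma_\ell\ge(1-\lambda_\ell)\sigma_\ell+2\lambda_\ell\sigma_{\ell-1}$, that is, $\sigma_\ell\ge2\sigma_{\ell-1}$. Hence
\[
AN_L^{1-\beta}\ge\sigma_L\ge2^L\sigma_0\ge\tfrac14\,(4/3)^L\,N_L^{1-\beta},
\]
which is false for large $L$.
\end{proof}

\section{Proofs of technical lemmata}\label{sec:technical}

\begin{proof}[Proof of the claims in Example~\ref{ex:plane}]
By the symmetry $x_2\mapsto-x_2$, both sides of~\eqref{eq:moment} are diagonal quadratic forms in $w$. We have $\lambda_1=5/18$, $\lambda_2=\varepsilon^2/324$ and
\[
\ex[x_1^4]=\tfrac95\lambda_1,\qquad \ex[x_1^2x_2^2]=9\lambda_2,\qquad \ex[x_2^4]=\varepsilon^2\lambda_2 .
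\]
With $q=\lambda_2/\lambda_1$, the least constant in~\eqref{eq:moment} is therefore $\max\{\frac95+9q^{1-b},\ 9q^b+\varepsilon^2\}$. For $b=\beta\in(0,1)$ it tends to $9/5$ as $\varepsilon\to0$. On the other hand, $\phi_1(0)=1-\lambda_2+\frac14(9+\varepsilon^2)\lambda_2>1=\phi_0(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
Again we drop the index $L$. Terms with index $-1$ or $L+1$ are to be omitted. The vectors $\xi_\ell$ are independent and centered, and $\ex\scpr{w}{\xi_\ell}^2=d^{-\ell}\|\Pi_\ell w\|^2$. Hence $\cS$ acts on $\bbH_{L,\ell}$ as multiplication by $\lambda_\ell=\mu_\ell+(R/d)\mu_{\ell-1}$. In particular
\[
\lambda_0=1/N_L,\qquad
\mu_\ell\le\lambda_\ell\le2\mu_\ell\le2(4d)^{-L}<1/2,\qquad
r\le\lambda_{\ell+1}/\lambda_\ell\le2r .
\]
A sample of type $(L,\ell)$ has $\|x\|_b^2=\lambda_\ell^{-b}+R\lambda_{\ell+1}^{-b}$. So the left side of~\eqref{eq:moment} is the sum over $L$ and $\ell$ of $\|\Pi_\ell w\|^2$ times the coefficient
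\[
\mu_\ell\big(\lambda_\ell^{-b}+R\lambda_{\ell+1}^{-b}\big)
+\frac Rd\,\mu_{\ell-1}\big(\lambda_{\ell-1}^{-b}+R\lambda_\ell^{-b}\big)
\le\Big(1+Rr^{-b}+\frac Rd\big((2r)^b+R\big)\Big)\lambda_\ell^{1-b}.
\]
The bound is written for $b\ge0$; for $b<0$ interchange $r$ and $2r$. This proves~\eqref{eq:moment} for every real $b$. At $b=\beta$ the constant is $2+(2^\beta+1)R^2/d\le3$.
\end{proof}

\end{document}
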